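# Improving the Worst-Case Conservatism of Net-Additive Robust MPC Is NP-Hard under Constant Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case conservatism that an efficient robust Model Predictive Controller (MPC) must accept for linear systems with a constant unknown model error and a disturbance in the unit box. A controller has conservatism factor $\kappa$ if it satisfies the constraints whenever some affine policy could do so against a $\kappa$ times larger disturbance. If $\rho$ is the norm bound on the effect of the model error, lumping that effect into a net-additive disturbance attains the factor $1+\rho$. We prove that, unless P = NP, no polynomial-time controller attains a smaller factor on all plants with polytopic model error, for any fixed rational $\rho>0$ and any horizon of at least two. This includes nonlinear and adaptive controllers. The same holds for norm-bounded model error when the horizon may grow. When the number of vertices of the uncertainty set is fixed but arbitrary, the threshold at horizon two is exactly $1+\min\{\rho,2\rho/(1+\rho)\}$.

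## I. Introduction

Robust MPC for linear systems with only an additive disturbance reduces to convex programming once policies are restricted to be affine [2]. A mismatch in the system matrices destroys this convexity. The simplest remedy is to bound the effect of the mismatch and add it to the disturbance. Polytopic tubes [3], System Level Synthesis [4], [5] and multiplier methods [6] seek less conservatism at a tolerable computational cost.

Bujarbaruah, Rosolia, Stürz and Borrelli [1] argued that the simple remedy deserves a second look. Their controller treats horizon one exactly and uses a net-additive bound at all longer horizons. It is competitive on a numerical example. This raises the question of whether any efficient design has a better guarantee.

In this paper we show that, in the worst case, the split made in [1] is optimal. Throughout, the model error is constant, the disturbance lies in a box, and conservatism is measured against affine policies facing an inflated disturbance. The contributions are as follows.

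- For every horizon $N\ge2$, it is NP-hard to improve the net-additive factor $1+\rho$ by any fixed amount. Unlimited offline computation does not help unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. With a growing horizon, this also holds for an unstructured norm ball of model errors.
- Without any complexity assumption, improving the factor can require a feasible set made of exponentially many convex pieces.
- For fixed $\rho$ and a fixed number $p$ of uncertainty vertices, we find the exact threshold at horizon two, where the lower bound needs $p$ to be a sufficiently large constant. For $\rho\ge1$ and every horizon we give a polynomial-time controller with factor $15\rho^{1-1/(4p)}$.

Many robust stability and stabilizability questions are NP-hard [7], [8], and the real structured singular value is hard to approximate [9]. Adjustable robust programs are also intractable in general [10]. Ahmadi et al. [11] give exact one-step and two-step safe sets for classes of uncertain autonomous systems, and Dean et al. [4, App. B] compare their relaxation with the additive one. To our knowledge, none of these works gives a lower bound that matches the guarantee of a robust MPC scheme.

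Showing that a naive algorithm is optimal follows the example of Håstad [12]. Fixing an instance in advance except for a small part follows hardness with preprocessing [15]. Our count of convex pieces is a many-point version of the midpoint argument in [16]. Our long-horizon controller selects consistent models as in [17], and its switches are counted by the determinant argument of [18].

**Notation.** $\|\cdot\|$ is the $\infty$-norm or its induced norm. Vector inequalities are elementwise, $\mathbf 1$ is the vector of ones, and $\operatorname{avg}(v)$ is the mean of the entries of $v$. The bracket $[k=l]$ is one if $k=l$ and zero otherwise.

## II. Problem Formulation

Following [1], consider
$$x_{t+1}=(\bar A+\Delta_A)x_t+(\bar B+\Delta_B)u_t+w_t,\qquad \|w_t\|\le1, \tag{1}$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. The matrix $\Delta=[\Delta_A\ \Delta_B]$ is unknown and **constant**. It lies in a polytope $\mathcal P=\mathcal P_A\times\mathcal P_B$ that contains zero. Except in Theorem 2, $\mathcal P$ is given as the convex hull of $p$ listed vertices. The constraints are
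$$z_t:=(x_t,u_t)\in\mathcal Z:=\mathcal X\times\mathcal U\quad(t<N),\qquad x_N\in\mathcal X_N\subseteq\mathcal X. \tag{2}$$
These sets are bounded polytopes given by inequalities, and all data are rational. A plant has *ratio* $\rho$ if
$$\max_{\mathcal P_A}\|\Delta_A\|\max_{\mathcal X}\|x\|+\max_{\mathcal P_B}\|\Delta_B\|\max_{\mathcal U}\|u\|\le\rho .$$
Then $\|\Delta z\|\le\rho$ for all $\Delta\in\mathcal P$ and $z\in\mathcal Z$. We treat $\rho>0$ as a fixed rational number.

The controller observes the net-additive disturbance
$$y_t:=x_{t+1}-\bar Ax_t-\bar Bu_t=\Delta z_t+w_t .$$
For a given $x_0$, a *policy* chooses $u_t$ as an arbitrary function of $y_0,\dots,y_{t-1}$. It is *affine* if these functions are affine, which is the class used in [1], [2]. It is *$\kappa$-safe* if (2) holds for all $\Delta\in\mathcal P$ and all $\|w_t\|\le\kappa$. It is *safe* if it is 1-safe. Define
$$\mathcal F_N(\kappa)=\{x_0:\text{an affine $\kappa$-safe policy exists}\},\qquad \mathcal S_N=\{x_0:\text{a safe policy exists}\}.$$

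**Definition 1 (Conservatism factor).** A controller has *factor* $\kappa\ge1$ on a plant if it implements a safe policy from every $x_0\in\mathcal F_N(\kappa)$. It is *efficient* if it computes $u_t$ from the data, $x_0$ and $y_0,\dots,y_{t-1}$ in time polynomial in $N$ and their encoding length.

The *net-additive program* of [1] asks for an affine policy that satisfies (2) for all sequences with $\|y_t\|\le1+\rho$. Its feasibility problem is a linear program of polynomial size [2].

**Proposition 1.** *On plants with ratio $\rho$, the net-additive program gives an efficient controller with factor $1+\rho$ for every $N$. For $N=1$, factor one is attained efficiently.*

*Proof.* An affine $(1+\rho)$-safe policy is feasible for the program, because $0\in\mathcal P$. Every feasible policy is safe by induction, because $z_t\in\mathcal Z$ implies $\|y_t\|\le1+\rho$. For $N=1$, imposing the constraints at the vertices of $\mathcal P$ is an exact linear program. ∎

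**Approach insight.** A controller can beat the net-additive bound by exploiting constancy. It cancels the effect of $\Delta$ at one step with a measured effect of $\Delta$ from an earlier step. We build plants in which several first inputs allow exact cancellation, while a well-spread mixture of them allows almost none. The controller must therefore commit to a nearly discrete choice. The initial state makes that choice encode an NP-hard problem.

## III. Construction of the Hard Plants

### A. Constants

Fix a rational $\sigma\in(0,\rho]$, and put
$$\gamma=\rho/\sigma,\qquad \kappa_\sigma=1+\frac{2\rho}{1+\gamma}.$$
The main case is $\sigma=\rho$, for which $\kappa_\sigma=1+\rho$. Fix a rational $\kappa\in[1,\kappa_\sigma)$. Choose a rational $\delta\in(0,\frac12]$ with
$$2\rho\delta\le1,\qquad(4\rho+1)\delta<(1+\gamma)(\kappa_\sigma-\kappa), \tag{3}$$
and set $\eta=\delta/2$.

There are $n$ groups $g$, each with $q\ge2$ labels. Labels $i,j,k,l$ are taken modulo $q$. Let $F$ be a rational matrix with $nq$ columns whose rows have 1-norm at most $q$.

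### B. Dynamics and Uncertainty

The input consists of $a_g,r_g\in\mathbb R^q$ for each group and one scalar $b$. The set $\mathcal U$ is the unit box. Write
$$\pi_{g,j}=\tfrac12(1-a_{g,j})\in[0,1],\qquad Gu=(b,\,-b,\,-\tfrac12Fa).$$
The state consists of sensors $s_g\in\mathbb R^q$, outputs $o_g\in\mathbb R^q$, and vectors $h,c,c'$ of the same length as $Gu$. With $R=\gamma(\rho+\kappa)$ and $\Lambda=2\kappa/\eta$, the nominal dynamics are
$$\begin{aligned}&s_g^+=0,\qquad o_{g,l}^+=\gamma\operatorname{avg}(s_g)+R\,\big(r_{g,l}-\operatorname{avg}(r_g)\big),\\&h^+=c+\Lambda Gu,\qquad c^+=c',\qquad c'^+=0.\end{aligned} \tag{4}$$
Thus $r_g$ can redistribute the outputs of a group but cannot change their mean.

Let $E_{g,k}$ be the input matrix whose only effect is to add
$$\sigma a_{g,k-i}\ \text{ to } s_{g,i}^+,\qquad \rho\,(2[k=l]-1)\,b\ \text{ to } o_{g,l}^+,\qquad\text{for all } i,l.$$
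Take $\mathcal P_A=\{0\}$ and one of the following sets:

- *Separate version:* $\mathcal P_B=\operatorname{conv}\{\pm E_{g,k}\}_{g,k}$.
- *Shared version,* used only when $\sigma\le1$: $\mathcal P_B=\operatorname{conv}\{\pm\sum_gE_{g,k}\}_k$.

Both versions have ratio $\rho$. The shared version has only $2q$ vertices.

### C. Constraints and Initial States

With $H=3\kappa+\Lambda q$, let $\mathcal X$ be the box
$$\|s\|\le\rho+\kappa,\qquad\|o\|\le\kappa(1+\gamma),\qquad\|h\|\le H,\qquad\|c\|,\|c'\|\le2H .$$
Let $\mathcal X_N$ be the set of states from which $u=0$ keeps (1) in $\mathcal X$ forever. This is the terminal set of [1] for the gain $K=0$. It has an explicit description of polynomial size because $\bar A^3=0$.

For a vector $f$ with entries in $[0,1]$, one for each row of $F$, put
$$f^0=(0,\,0,\,f-\tfrac12F\mathbf 1),\qquad f^1=(1,\,-1,\,0).$$
Define $x(f)\in\mathcal X$ by $s=o=h=0$ and
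$$c=(H-2\kappa)\mathbf 1-\Lambda f^0,\qquad c'=(H-2\kappa)\mathbf 1-\Lambda f^1.$$
The map $f\mapsto x(f)$ is affine. A *selection* is a vector of the form $\pi_{g,j}=[j=j_g]$, with one label $j_g$ for each group.

**Lemma 1.** *In either version, and for every $N\ge2$:*

1. *If some selection satisfies $F\pi\le f$, then $x(f)\in\mathcal F_N(\kappa)$.*
2. *The first input of every safe policy from $x(f)$ satisfies*
$$\pi\in[0,1]^{nq},\qquad F\pi\le f+\eta\mathbf 1,\qquad\max_j\pi_{g,j}>\delta\ \text{ for all } g. \tag{5}$$

*Proof.* See Appendix. ∎

## IV. Conservatism and Complexity

### A. Polytopic Uncertainty

**Theorem 1.** *Fix a rational $\kappa\in[1,1+\rho)$. There are plants $\Sigma_n$ with ratio $\rho$, constructible in time polynomial in $n$, such that the following hold for every fixed $N\ge2$.*

1. *Given $\Sigma_n$ and $x_0$, it is NP-hard to distinguish $x_0\in\mathcal F_N(\kappa)$ from $x_0\notin\mathcal S_N$.*
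2. *If an efficient controller has factor $\kappa$ on all $\Sigma_n$, then $\mathrm P=\mathrm{NP}$.*
3. *If controllers with factor $\kappa$ on the plants $\Sigma_n$ can be evaluated by Boolean circuits of polynomial size, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*In these plants $\bar A$ is nilpotent, only the input matrix is uncertain, and $\mathcal X$ and $\mathcal U$ are symmetric boxes.*

*Proof.* See Appendix. ∎

Unless P = NP, the best efficiently attainable factor is therefore exactly $1$ at horizon one and exactly $1+\rho$ at every longer horizon. The two programs used in [1] attain these values.

**Remark 1.** Parts 2 and 3 do not require the controller to certify its own safety. In part 3 the circuits may be designed with unlimited offline effort. The proof of the lower bound uses only $x_1,x_2\in\mathcal X$ and $u_0,u_1\in\mathcal U$. It therefore covers receding-horizon controllers with any terminal ingredients.

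### B. Norm-Bounded Uncertainty

The hardness does not depend on a special structure of $\mathcal P$.

**Theorem 2.** *Fix a rational $\kappa\in[1,1+\rho)$. Parts 1–3 of Theorem 1 also hold for a polynomial-time constructible family of plants with ratio $\rho$ and*
$$\mathcal P_A=\{0\},\qquad\mathcal P_B=\{\Delta_B:\|\Delta_B\|\le\rho\},$$
*where the horizon now grows linearly with $n$.*

*Proof.* See Appendix. ∎

### C. Unions of Convex Programs

The adaptive-horizon scheme of [1] has a feasible set that is a union of $N$ convex sets. For designs of this kind the lower bound is unconditional.

**Theorem 3.** *Fix a rational $\kappa\in[1,1+\rho)$. For every $n$ there is a plant with ratio $\rho$ and $d=O(n)$ with the following property. If $N\ge2$ and convex sets $\mathcal C_1,\dots,\mathcal C_J$ satisfy*
$$\mathcal F_N(\kappa)\subseteq\mathcal C_1\cup\dots\cup\mathcal C_J\subseteq\mathcal S_N,$$
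*then $J\ge2^n$. The constant in $O(n)$ depends only on $\rho$ and $\kappa$.*

*Proof.* See Appendix. ∎

## V. Robust MPC Design for a Fixed Number of Vertices

We now fix $p$ and ask whether the net-additive factor can be beaten. For $\alpha$ in the unit simplex of $\mathbb R^p$, let $\Delta(\alpha)$ be the corresponding combination of the vertices. Write
$$(\Delta(\alpha)z)_i=\alpha^\top\phi_i(z).$$
The map $\phi_i$ is linear, and $\|\phi_i(z)\|\le\rho$ on $\mathcal Z$.

Given a rational $\varepsilon>0$, let $\Theta$ be a finite rational $(\varepsilon/\rho)$-net of the simplex in the 1-norm. Then some $\theta^\star\in\Theta$, depending only on the true $\Delta$, satisfies
$$\|y_t-\Delta(\theta^\star)z_t\|\le1+\varepsilon\quad\text{whenever }z_t\in\mathcal Z. \tag{6}$$

Both designs below enumerate guesses of where information about $\Delta$ will appear, and use the first guess whose program is feasible. In each program, trajectories are affine in the decision variables for fixed residuals $e_t$, and affine in the residuals for fixed variables. The residuals range over boxes, so these are linear programs.

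### A. Horizon Two

Cover $[-\rho,\rho]^p$ by finitely many closed cubes with half-side $\varepsilon$ and rational centers. A *guess* assigns to each cube either a row index $i$ or nothing. Let $\Gamma$ be the set of pairs $(\alpha,\beta)\in\Theta^2$ such that $|(\alpha-\beta)^\top\hat\phi|\le2+4\varepsilon$ for the center $\hat\phi$ of every assigned cube.

The variables are $u_0$, $M$ and $(v_\alpha)_{\alpha\in\Theta}$. We require that $z_0\in\mathcal Z$ and that each cube assigned to a row $i$ contains $\phi_i(z_0)$. We also require (2) along
$$y_0=\Delta(\alpha)z_0+e_0,\qquad u_1=v_\alpha+Me_0,\qquad y_1=\Delta(\beta)z_1+e_1 \tag{7}$$
for all $(\alpha,\beta)\in\Gamma$ and all $\|e_0\|,\|e_1\|\le1+\varepsilon$. After observing $y_0$, the controller picks any $\alpha\in\Theta$ for which $\|e_0\|\le1+\varepsilon$, and applies $u_1$ from (7).

**Theorem 4.** *Let $\kappa^\star=1+\min\{\rho,\,2\rho/(1+\rho)\}$, and consider plants with ratio $\rho$.*

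1. *For every fixed $p$ and $\kappa>\kappa^\star$, an efficient controller has factor $\kappa$ at horizon two on all plants with at most $p$ vertices.*
2. *For every rational $\kappa\in[1,\kappa^\star)$ there is a constant $p$ such that Theorems 1 and 3 hold with plants having at most $p$ vertices.*

*Proof.* See Appendix. ∎

For $\rho\le1$ the net-additive factor thus remains optimal. For $\rho>1$ it can be beaten at horizon two, and the threshold stays below three.

### B. Arbitrary Horizons

Let $\rho\ge1$, $\varepsilon=1$ and $\nu=\lceil8p\sqrt\rho\,\rceil+2$. The controller holds a model in $\Theta$, starting from a fixed $\alpha_{-1}$. After observing $y_t$, it keeps $\alpha_t=\alpha_{t-1}$ if $\|y_t-\Delta(\alpha_{t-1})z_t\|\le\nu$. Otherwise it *switches* to any $\alpha_t\in\Theta$ with $\|y_\tau-\Delta(\alpha_t)z_\tau\|\le2$ for all $\tau\le t$. It records the residual $e_t=y_t-\Delta(\alpha_t)z_t$.

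A *guess* assigns to each triple $(\alpha,\beta,k)\in\Theta^2\times\{0,\dots,2p-1\}$ either nothing or a *witness* $(\tau,i,\pm)$. A witness consists of a time $\tau<N$, a row and a sign. A path $(\alpha_0,\dots,\alpha_{t-1})$ of length $t\le N$ is *admissible* if it meets two conditions:

- It has at most $2p-1$ switches.
- Whenever it switches from $\alpha$ to $\beta$ at a step $t'$ after $k$ earlier switches, the triple $(\alpha,\beta,k)$ has no witness with $\tau<t'$.

For each admissible path of length $t<N$, the program chooses $u_t$ as an affine function of $e_0,\dots,e_{t-1}$. Along every admissible path, with $y_\tau=\Delta(\alpha_\tau)z_\tau+e_\tau$ and for all $\|e_\tau\|\le\nu$, it imposes two requirements:

- **(a)** The constraints (2) hold up to the end of the path.
- **(b)** If the path has length $t$ and ends in $\alpha$ after $k$ switches, then every witness $(\tau,i,\pm)$ of a triple $(\alpha,\beta,k)$ with $\tau<t$ satisfies $\pm(\alpha-\beta)^\top\phi_i(z_\tau)\ge\nu+3$.

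**Theorem 5.** *For fixed $p$ and $\rho\ge1$, an efficient controller has factor $15\rho^{1-1/(4p)}$ at every horizon, on all plants with ratio $\rho$ and at most $p$ vertices.*

*Proof.* See Appendix. ∎

**Remark 2.** This factor beats $1+\rho$ when $\rho\ge15^{4p}$. In Theorems 4 and 5 the degree of the polynomial running time is very large and depends on the fixed constants. These designs locate a complexity boundary and are not proposed for implementation.

## VI. Numerical Example

The following instance of Section III can be checked by hand. Take $\rho=\sigma=1$, $\kappa=3/2$, $\delta=1/6$, $n=1$, $q=12$ and $F=I$. The plant has 66 states, and the output constraint is $\|o\|\le3$.

When $f$ is one of the twelve unit vectors, an affine policy from $x(f)$ tolerates disturbances of size $3/2$. At the average of these twelve states, the constraint on $h$ forces $\pi_j\le1/6$ for every $j$. The scenario in the proof of Lemma 1 then drives some output to at least
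$$\tfrac53+\tfrac{11}{12}+1=\tfrac{43}{12}>3$$
with disturbances of size one. The average state therefore admits no safe policy of any kind.

## VII. Conclusions

For constant model errors and box disturbances, the net-additive bound has the best worst-case conservatism factor of any efficient controller at every horizon of at least two, unless P = NP. More elaborate schemes may still do much better on particular plants. The lower bounds use growing dimensions and constancy of the parameters, and we make no claim for time-varying parameters. The exact threshold for a fixed number of vertices remains open when $N\ge3$ and $\rho>1$.

## Appendix

### A. Proof of Lemma 1

The model error does not act on $h,c,c'$. Starting from $x(f)$, equation (4) gives
$$h_{t+1}=(H-2\kappa)\mathbf 1+\Lambda(Gu_t-f^t)+\omega_t,\qquad t=0,1, \tag{8}$$
where $\omega_t$ is a sum of at most two disturbance terms.

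**Part 1.** Let $(j_g)$ be the labels of the selection. Use the following affine policy:

- At time 0, apply $a_{g,j}=1-2[j=j_g]$, $b=0$ and $r=0$.
- At time 1, apply $a=0$, $b=1$ and $r_{g,l}=\gamma s_{g,l-j_g}/R$.
- At all later times, apply $u=0$.

Let $\|w_t\|\le\kappa$ for all $t\ge0$. We have $-2q\mathbf 1\le Gu_t-f^t\le0$ for $t=0,1$, so (8) gives $\|h_1\|,\|h_2\|\le H$. Afterwards $\|h_t\|\le3\kappa\le H$. The bounds on $c$ and $c'$ hold because $\|f^t\|\le q$. Also $\|s_t\|\le\rho+\kappa$ at all times, which gives $\|r\|\le1$.

In both versions $\Delta_B=\sum_{g,k}\theta_{g,k}E_{g,k}$ for some coefficients $\theta_{g,k}$. At time 1,
$$s_{g,l-j_g}=\sigma\sum_k\theta_{g,k}(1-2[k=l])+w,\qquad|w|\le\kappa.$$
At time 2, since $\gamma\sigma=\rho$,
$$o_{g,l}=\gamma s_{g,l-j_g}+\rho\sum_k\theta_{g,k}(2[k=l]-1)+w'=\gamma w+w',$$
where $s$ is evaluated at time 1 and $|w'|\le\kappa$. Hence $\|o_2\|\le\kappa(1+\gamma)$.

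Finally, $\|o_1\|\le\kappa$. For $t\ge2$ we have $\|s_t\|\le\kappa$, and so $\|o_{t+1}\|\le\kappa(1+\gamma)$. The state thus stays in $\mathcal X$ forever, with $u=0$ from time 2 on. Since $\kappa\ge1$, this gives $x_N\in\mathcal X_N$.

**Part 2.** Consider only scenarios with zero disturbance on $h,c,c'$. Safety and (8) give $Gu_t\le f^t+\eta\mathbf 1$ for $t=0,1$. Hence the first input has $F\pi\le f+\eta\mathbf 1$ and $|b_0|\le\eta$. The second input has $b_1\ge1-\eta$ in every such scenario.

Suppose that $\max_j\pi_{g,j}\le\delta$ for some $g$. Then all entries of $a_g$ lie in $[1-2\delta,1]$. Let $y_0$ equal $1+\sigma(1-2\delta)$ on every coordinate of $s_g$, and zero elsewhere.

We claim that this observation is possible for every $k$, under $\Delta_B=E_{g,k}$ in the separate version and under $\Delta_B=\sum_{g'}E_{g',k}$ in the shared version. The required disturbance has the following entries:

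- On $s_g$, they lie in $[1-2\sigma\delta,1]$.
- On the outputs, they have magnitude at most $\rho\eta$.
- On the other sensors, they vanish in the separate version and have magnitude at most $\sigma\le1$ in the shared version.

All of them lie in $[-1,1]$ by (3), which proves the claim.

The response $u_1$ to $y_0$ therefore does not depend on $k$. Choose $l$ such that this response has $r_{g,l}\ge\operatorname{avg}(r_g)$. Take $k=l$, and let the second disturbance equal one on $o_{g,l}$ and zero elsewhere. At time 2,
$$o_{g,l}\ge\gamma+\rho(1-2\delta)+\rho(1-\eta)+1\ge(1+\gamma)\kappa_\sigma-3\rho\delta>\kappa(1+\gamma),$$
where the last step uses (3). This contradicts safety. ∎

### B. Proof of Theorem 1

A Label Cover instance is a bipartite graph with a map $\psi_e:\mathbb Z_q\to\mathbb Z_q$ on each edge $e=(g,g')$, where $g$ is the left endpoint. A labeling $(j_g)$ satisfies $e$ if $\psi_e(j_g)=j_{g'}$. We use the following consequence of the PCP and parallel repetition theorems [13], [14].

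> For every $\zeta>0$ there is a $q$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\zeta$ of the edges.

Take $\sigma=\rho$, the separate version, and the $q$ that corresponds to $\zeta=\delta/4$. Let $F$ list all the linear forms $\sum_j\pi_{g,j}$ and $\pi_{g,j}-\pi_{g',j'}$. The resulting plant $\Sigma_n$ depends only on $n$.

Given an instance with $n$ vertices, set the entry of $f$ for $\pi_{g,j}-\pi_{g',j'}$ to zero if some edge $e=(g,g')$ has $\psi_e(j)=j'$. Set all other entries to one.

**Case 1: some labeling satisfies all edges.** Its selection satisfies $F\pi\le f$. By Lemma 1, $x(f)\in\mathcal F_N(\kappa)$.

**Case 2: every labeling satisfies at most a fraction $\delta/4$ of the edges.** We show that no vector satisfies (5). Suppose that $\pi$ does.

Give each left vertex $g$ a label $j_g$ with $\pi_{g,j_g}>\delta$. Give each right vertex $g'$ the list of labels $j$ with $\pi_{g',j}>\delta/2$. This list is nonempty and has at most $2(1+\eta)/\delta\le3/\delta$ elements. For each edge $e=(g,g')$, (5) gives $\pi_{g',\psi_e(j_g)}>\delta-\eta=\delta/2$, so $\psi_e(j_g)$ belongs to the list of $g'$.

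Uniformly random choices from the lists satisfy an expected fraction of at least $\delta/3$ of the edges. This is a contradiction. By Lemma 1, $x(f)\notin\mathcal S_N$.

The two cases prove part 1. For parts 2 and 3, evaluate the controller's first input at $x(f)$, and accept if and only if it satisfies (5). In Case 1 the controller is safe, so Lemma 1 makes the test accept. In Case 2 no vector passes. This decides an NP-hard problem in polynomial time, or by circuits of polynomial size, respectively. ∎

### C. Proof of Theorem 2

Keep $\delta,\eta,q,F,f$ from the previous proof, where $\gamma=1$ and $R=\rho+\kappa$. The idea is to spread the sensors and outputs over time.

**Schedule.** The input is $(a_1,\dots,a_n,r)$, with each block in $\mathbb R^q$, and $\mathcal U$ is the unit box. One scalar state $s$ has zero nominal dynamics and the constraint $|s|\le R$. Denote its net disturbance by $v_t$. Then $s_{t+1}=v_t=\theta^\top u_t+w$, where $\theta$ is the corresponding row of $\Delta_B$ and $\|\theta\|_1\le\rho$.

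Divide $T=n(2q+1)$ steps into $n$ windows. Window $g$ has probing steps $i=0,\dots,q-1$, then one commitment step, then load steps $l=0,\dots,q-1$. Within window $g$, use the following notation:

- $\pi_g=\frac12(\mathbf 1-a_g)$, evaluated at the first probing step.
- $r_g$ is the value of $r$ at the commitment step.
- $v_{g,i}$ and $v'_{g,l}$ are the values of $v_t$ at the probing and load steps.

Consider the following linear requirements, with each equality read as two inequalities.

- **(R1)** $F\pi\le f$.
- **(R2)** In window $g$, $a_{g,k}=1-2\pi_{g,k-i}$ at probing step $i$, and $a_{g,k}=2[k=l]-1$ at load step $l$. At every other step $t<T$, $a_g=0$.
- **(R3)** $\operatorname{avg}(v_g)+R(r_{g,l}-\operatorname{avg}(r_g))+v'_{g,l}\le2\kappa$ for all $g,l$.

**Embedding in a time-invariant plant.** Each inequality has the form
$$L:=\sum_{t<T}(\alpha_t^\top u_t+\beta_tv_t)\le\chi .$$
Let $C$ bound $|\chi|+\sum_t(\|\alpha_t\|_1+R|\beta_t|)$ over all inequalities and all $f$. For this proof, put $Y=(T+2)R$, $\Lambda=Y/\eta$ and $H=\Lambda C+Y$.

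For each inequality, add register states $\xi_{-1},\dots,\xi_T$ with nominal dynamics
$$\xi_{-1}^+=0,\qquad\xi_j^+=\xi_{j-1}+\Lambda(\alpha_j^\top u+\beta_{j-1}s)\quad(0\le j\le T),$$
where $\alpha_T=0$ and $\beta_{-1}=0$. Impose $|\xi_T|\le H$, and $|\xi_j|\le3H$ for $j<T$. Initialize $\xi_{-1}=H-Y-\Lambda\chi$ and all other states at zero. Take $N=T+1$, and define $\mathcal X_N$ as in Section III. The matrix $\bar A$ is nilpotent, the plant has polynomial size, and $f$ enters only through $x_0$.

The initial value reaches $\xi_T$ only at time $T+1$. At that time
$$\xi_T=H-Y+\Lambda(L-\chi)+\omega,$$
where $\omega$ is a sum of $T+1$ net disturbances acting on the register. If $u_t\in\mathcal U$ and $\|w_t\|\le\kappa$ throughout, then $|\omega|\le Y$ and this value is at least $-H$. Under the same conditions, $|\xi_T|\le\Lambda C+Y=H$ at all other times, and the other cells stay within $3H$. Two facts follow.

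1. If (R1)–(R3) hold, with $u_t\in\mathcal U$ and $\|w_t\|\le\kappa$, then the state stays in $\mathcal X$ forever.
2. A safe policy satisfies every inequality to within $\eta$ in every scenario with zero net disturbance on the registers.

**Satisfiable instances.** Take $\pi$ to be the selection of a satisfying labeling, and follow (R2). Apply $r_{g,l}=v_{g,l-j_g}/R$ at commitment steps and $r=0$ otherwise. Apply $u=0$ from time $T$ on.

The inputs at probing step $l-j_g$ and load step $l$ are negatives of each other. The left side of (R3) equals $v_{g,l-j_g}+v'_{g,l}$, in which the terms involving $\theta$ cancel. It is therefore at most $2\kappa$. By fact 1, this affine policy is $\kappa$-safe.

**Decoding a safe policy.** Run any safe policy with $y_t\equiv0$, and read off $\pi$. By fact 2, $F\pi\le f+\eta\mathbf 1$. Suppose that $\max_j\pi_{g,j}\le\delta$ for some $g$.

For each $k$, let the only nonzero entry of $\Delta_B$ be $\rho$, in the row of $s$ and the column of $a_{g,k}$. Present $y_t=0$ before window $g$. At the probing steps of window $g$, present $v_t=1+\rho(1-3\delta)$ and zero on the registers.

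We check by induction that this history is possible for every $k$. Any possible partial history extends to a full scenario with zero register disturbances, so fact 2 applies to the next input.

- Before window $g$, we have $|a_{g,k}|\le\eta$. The required disturbance has magnitude at most $\rho\eta\le1$.
- The first input of window $g$ is the same as in the run with $y_t\equiv0$, so $\pi_g$ is unchanged.
- At each probing step, $a_{g,k}\in[1-3\delta,1]$. The required disturbance lies in $[1-3\rho\delta,1]\subseteq[-1,1]$.

Hence $r_g$ does not depend on $k$. Choose $l$ with $r_{g,l}\ge\operatorname{avg}(r_g)$, and take $k=l$. From the commitment step on, use zero disturbance, except for the value one on $s$ at load step $l$. The left side of (R3) is then at least $2+2\rho-4\rho\delta$. By (3) this exceeds $2\kappa+\eta$, contradicting fact 2.

Thus $\pi$ satisfies (5), and it is obtained from $T$ evaluations of the controller. The argument of Appendix B now gives parts 1–3. ∎

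### D. Proof of Theorem 3

Take $\sigma=\rho$, the separate version, $F=I$, $D=\lceil2/\delta\rceil$ and $q=2D$. Then $d=5nq+6$. By Lemma 1, $x(f)\in\mathcal F_N(\kappa)$ for each of the $q^n$ selections $f$.

Let $\mathcal C\subseteq\mathcal S_N$ be convex. Suppose it contains the states of $D$ selections with pairwise different labels in some group $g$. Their average is a state $x(f)\in\mathcal C$ with $f_{g,j}\le1/D\le\delta/2$ for all $j$. Then (5) would require
$$\delta<\max_j\pi_{g,j}\le\delta/2+\eta=\delta,$$
which is impossible. So $\mathcal C$ contains the states of fewer than $D^n$ selections, and $J\ge(q/D)^n=2^n$. ∎

### E. Proof of Theorem 4

**Part 2.** Use the shared version with $\sigma=\min\{\rho,1\}$, for which $\kappa_\sigma=\kappa^\star$. The arguments of Appendices B and D apply unchanged, because Lemma 1 holds for this version. The number of vertices is $2q$, which depends only on $\rho$ and $\kappa$.

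**Part 1.** For $\rho\le1$, use Proposition 1. For $\rho>1$, use the design of Section V-A with $7\varepsilon\le\kappa-\kappa^\star$. The number of cubes is constant, so the number of guesses is polynomial in $d$.

*Every feasible program is safe.* By (6), a suitable $\alpha$ exists. Put $\beta=\theta^\star$. Both models explain $y_0$ to within $1+\varepsilon$, so $|(\alpha-\beta)^\top\phi_i(z_0)|\le2+2\varepsilon$ for all $i$. Since $\|\alpha-\beta\|_1\le2$, this gives $(\alpha,\beta)\in\Gamma$. Hence $z_1\in\mathcal Z$. Now (6) gives $\|e_1\|\le1+\varepsilon$, and so $x_2\in\mathcal X_N$.

*Some program is feasible.* Let $u_0$ and $u_1=v+My_0$ form a $\kappa$-safe policy. To each cube that contains some $\phi_i(z_0)$, assign one such index $i$. Every $(\alpha,\beta)\in\Gamma$ then satisfies
$$\|(\Delta(\alpha)-\Delta(\beta))z_0\|\le2+6\varepsilon .$$
Set $v_\alpha=v+M\Delta(\alpha)z_0$, so that (7) follows the given policy. Since $1+\varepsilon\le\kappa$, we have $z_1\in\mathcal Z$.

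Put $\lambda=\rho/(1+\rho)$ and $\Delta=(1-\lambda)\Delta(\alpha)+\lambda\Delta(\beta)\in\mathcal P$. Then
$$\|y_0-\Delta z_0\|\le1+\varepsilon+\lambda(2+6\varepsilon),\qquad\|y_1-\Delta z_1\|\le1+\varepsilon+2\rho(1-\lambda).$$
As $\rho(1-\lambda)=\lambda$, both bounds are at most $1+2\lambda+7\varepsilon\le\kappa$. Thus (7) is a trajectory of the given policy under one constant model, with disturbances bounded by $\kappa$. It therefore satisfies (2). ∎

### F. Proof of Theorem 5

Let $\kappa=15\rho^{1-1/(4p)}$. If $\kappa>2\rho$, then $\kappa>1+\rho$ and Proposition 1 suffices. Assume $\kappa\le2\rho$, and use the design of Section V-B. There are at most $(2Nd+1)^{2p|\Theta|^2}$ guesses and at most $(N+1)(N|\Theta|+1)^{2p-1}$ paths, so the controller is efficient.

**Step 1: there are at most $2p-1$ switches while $z_t\in\mathcal Z$.** By (6), $\theta^\star$ is always available as the target of a switch. Suppose that $2p$ switches occur.

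At the $k$th switch, let $\xi_k$ be the abandoned model minus $\theta^\star$. Let $\varphi_k=\phi_i(z_t)$ for a row $i$ whose residual exceeds $\nu$ in magnitude. The switching rule and (6) give
$$|\xi_k^\top\varphi_k|>\nu-2,\qquad|\xi_k^\top\varphi_j|\le4\quad(j<k),\qquad\|\xi_k\|_2\le2.$$
Put $V_k=I+\sum_{j\le k}\varphi_j\varphi_j^\top$. Then $\xi_k^\top V_{k-1}\xi_k\le32p$. The Cauchy–Schwarz inequality gives
$$\frac{\det V_k}{\det V_{k-1}}=1+\varphi_k^\top V_{k-1}^{-1}\varphi_k>\frac{(\nu-2)^2}{32p}\ge2p\rho .$$
Thus $\det V_{2p}>(4p^2\rho^2)^p$. On the other hand, $\|\varphi_k\|_2^2\le p\rho^2$ implies
$$\det V_{2p}\le(\operatorname{tr}V_{2p}/p)^p\le(1+2p\rho^2)^p.$$
Since $\rho\ge1$, this is a contradiction.

**Step 2: every feasible program is safe.** Suppose that the realized path of length $t<N$ is admissible. Its residuals are bounded by $\nu$, so (a) gives $z_0,\dots,z_t\in\mathcal Z$. By Step 1, $\alpha_t$ exists and the bound on the number of switches is preserved.

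Suppose that step $t$ switches from $\alpha$ to $\beta$ after $k$ earlier switches. The model $\alpha$ explains all data before time $t$ to within $\nu$, and $\beta$ explains them to within 2. Hence
$$\|(\Delta(\alpha)-\Delta(\beta))z_\tau\|\le\nu+2\qquad(\tau<t).$$
By (b), the triple $(\alpha,\beta,k)$ has no witness before time $t$. The extended path is therefore admissible. Induction and (a) give (2).

**Step 3: some program is feasible when $x_0\in\mathcal F_N(\kappa)$.** Fix an affine $\kappa$-safe policy and use it on every path. Along a fixed path, it is affine in the residuals.

Put $\nu_k=\nu(10\rho/\kappa)^k$. Since $\nu\le11p\sqrt\rho$ and $1.1p\le1.5^{2p}$, we have $\nu(10\rho)^{2p-1}\le\kappa^{2p}$. Therefore $\nu\le\nu_k\le\kappa$ for all $k\le2p-1$.

Let $z^\alpha$ be the trajectory of the policy under $\Delta(\alpha)$ with $w=0$. Let $z$ be any trajectory under $\Delta(\alpha)$ with $\|w_\tau\|\le\nu_k$. Because the policy is affine, both $z^\alpha\pm(\kappa/\nu_k)(z-z^\alpha)$ are trajectories with disturbances bounded by $\kappa$. They lie in $\mathcal Z$, and taking half their difference gives
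$$\|(\Delta(\alpha)-\Delta(\beta))(z_\tau-z^\alpha_\tau)\|\le2\rho\nu_k/\kappa\qquad\text{for all }\beta. \tag{9}$$
As the witness of $(\alpha,\beta,k)$, choose the earliest $\tau<N$, together with a row and a sign, for which
$$\pm(\alpha-\beta)^\top\phi_i(z^\alpha_\tau)\ge\nu+3+2\rho\nu_k/\kappa .$$
Assign nothing if no such time exists.

We claim that every admissible path of length $t$ that ends in $\alpha$ after $k$ switches satisfies
$$\|y_\tau-\Delta(\alpha)z_\tau\|\le\nu_k\qquad(\tau<t), \tag{10}$$
for all residuals bounded by $\nu$. The claim is vacuous for $t=0$, and a step without a switch preserves it.

Suppose that step $t$ switches from $\alpha$ to $\beta$. By admissibility, there is no witness before time $t$. The choice of witnesses, together with (9) and (10), gives for $\tau<t$
$$\|y_\tau-\Delta(\beta)z_\tau\|\le\nu_k+\nu+3+\frac{4\rho\nu_k}{\kappa}\le\Big(3+\frac{4\rho}{\kappa}\Big)\nu_k\le\nu_{k+1}.$$
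Here we used $3\le\nu\le\nu_k$ and $\kappa\le2\rho$. At $\tau=t$ the residual is at most $\nu$. This proves the claim.

By (10), every admissible path gives a trajectory of the fixed policy under one constant model, with disturbances bounded by $\kappa$. This proves (a). Inequality (9) and the choice of witnesses prove (b). The program for this guess is therefore feasible, and Step 2 completes the proof. ∎
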